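# Cost-Aware Front-Door Design without Linearity: Minimax Rates and the Limits of Propensity Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax error for a nonparametric front-door effect when baseline variables, mediator and response have separate costs. The treatment is binary and the response is bounded. The density of covariates and mediator is $\alpha$-Hölder and bounded below on a $d$-dimensional cube, and the outcome regression is $\beta$-Hölder, for known $0<\beta\le\alpha$. The result is uniform in the costs and the budget. The lower bound covers all sequential designs in any measurement order, and a three-round design in causal order attains it. We also determine the minimax rate of propensity designs, which fix their sampling probabilities in advance and treat units independently. If $d>2(\alpha+\beta)$, the two rates separate polynomially for suitably growing cost ratios. In that regime, a propensity design can keep the full-data rate $\epsilon$ only by forgoing every polynomial saving in measurements, whereas the optimal design needs about $\epsilon^{-2}$ responses. The corresponding back-door rates follow.

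**Keywords:** Causal inference, experimental design, front-door estimation, matching, minimax rates

## 1. Introduction

The front-door formula of Pearl (1995) recovers the effect of a confounded treatment $X_t$ on a response $X_r$ from a mediator $X_M$ and covariates $X_C$. These variables rarely cost the same. Mareis and Drton (2026) asked how a budget should be divided among them. In a linear model, they optimize two propensities, one for measuring the mediator and one for then measuring the response, and report variance reductions of 5.3% to 31.9%. They name linearity as their strongest restriction. They also raise the possibility of further gains from other measurement orders and from sequential updating. This paper solves the nonparametric counterpart of their problem at the level of rates, with both of these options allowed.

Consider a registry that lists covariates and treatment for many patients. The mediator requires an assay, and the response requires a long follow-up. When regression functions are rough, bias is removed by comparing patients who are unusually similar. The value of measuring one patient then depends on who else is in the registry, and a rule that looks at each record alone cannot use this. The front-door structure adds a difficulty: similarity in the mediator is visible only after the assays have been paid for.

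Staged sampling goes back to Neyman (1938). Its modern theory optimizes an asymptotic variance over sampling probabilities (Robins et al., 1994; Tao et al., 2020; Wang et al., 2023). For one assignment or sampling stage, Armstrong (2022) shows that dependent designs cannot improve on the best efficiency bound of independent sampling. These results concern root-$n$ asymptotics, as does the semiparametric front-door theory of Fulcher et al. (2020).

Slower rates for integral functionals were found by Bickel and Ritov (1988) and Birgé and Massart (1995), and for causal functionals by Robins et al. (2008, 2009). From this literature we take the random-sign priors and the expansion about a pilot estimate. Multiscale truncation of products appears in Kerkyacharian and Picard (1996) and Tchetgen et al. (2008), and our allocation of replicates follows multilevel Monte Carlo (Giles, 2008). Choosing units for follow-up by matching is an old idea (Rubin, 1973), and close pairs drive the estimators of Gao and Han (2020) and Shen et al. (2020). Cytrynbaum (2026) studies minimax matching for treatment assignment. Under full sampling, our rate has the familiar exponent of Robins et al. (2009). What is new here is its dependence on the three costs and on the class of designs.

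**Contribution.** All results concern the model of Definition 1 and hold up to logarithmic factors.

- **Theorem 4(a)** gives the minimax rate over all sequential designs and estimators. The response cost enters only through a parametric term. The mediator cost enters through the numbers of close pairs and close triples that a design can find. Three rounds in causal order suffice.
- **Theorem 4(b)** gives the minimax rate of propensity designs, the type used by Mareis and Drton (2026). There, the response cost also enters the nonparametric terms.
- **Corollary 11** identifies, for $d>2(\alpha+\beta)$, when measurements can be saved at no loss of rate. Polynomial savings on the response are then always possible. On the mediator, they are possible exactly when $d_C>d_M+2(\alpha+\beta)$, where $d_C$ and $d_M$ are the dimensions of $X_C$ and $X_M$. Propensity designs achieve neither.

## 2. Nonparametric Front-Door Model

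For $\gamma>0$, let $\|g\|_\gamma$ be the Hölder norm on the unit cube. It is the largest among the sup norms of the derivatives of order less than $\gamma$ and the Hölder seminorms of the highest of these derivatives. Integrals without a domain are over $[0,1]^d$.

**Definition 1.** Fix integers $d_C\ge0$ and $d_M\ge1$, put $d=d_C+d_M$, and fix $0<\beta\le\alpha$ and $H\ge4$. A unit consists of $X_C\in[0,1]^{d_C}$, $X_t\in\{0,1\}$, $X_M\in[0,1]^{d_M}$ and $X_r\in[-1,1]$. For $x=(x_C,x_M)$ and $a\in\{0,1\}$, let $f_a(x)$ be the joint density of $(X_C,X_M)=x$ and $X_t=a$, and set
$$
p_a(x_C)=\int_{[0,1]^{d_M}} f_a(x)\,dx_M,\qquad \mu_a(x)=\mathrm E[X_r\mid X_{C,M}=x,\ X_t=a],\qquad z_a=f_a\mu_a .
$$
The model $\mathcal M$ consists of all laws with $\|f_a\|_\alpha\le H$, $f_a\ge1/H$ and $\|\mu_a\|_\beta\le H$ for both $a$. The target is
$$
\xi=\int\Big(\frac{f_1}{p_1}-\frac{f_0}{p_0}\Big)(p_0\mu_0+p_1\mu_1)\in[-2,2]. \tag{1}
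$$

Formula (1) is the average causal effect in the graph with edges $X_t\to X_M\to X_r$ and $X_t\leftrightarrow X_r$, where $X_C$ is a parent of all three. The choice $\alpha=\beta$ gives the model in which all components are equally smooth.

**Definition 2.** Units are i.i.d. Enrolling a unit costs $c_0>0$ and reveals $X_{C,t}$. For an enrolled unit, $X_M$ costs $c_1\ge0$ and $X_r$ costs $c_2\ge0$. The budget is $B\ge2(c_0+c_1+c_2)$.

- A *sequential design* chooses each enrollment or measurement using all earlier observations and external randomness. It may revisit units and measure in any order. Its total cost never exceeds $B$.
- A *propensity design* chooses, possibly at random but independently of the data, a sample size and measurable functions $\pi_1,\pi_2$ with values in $[0,1]$. Independently across units, it measures $X_M$ with probability $\pi_1(X_{C,t})$ and, having done so, $X_r$ with probability $\pi_2(X_{C,t,M})$. Given these choices, its expected cost is at most $B$ under every law in $\mathcal M$.
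- *Full sampling* buys as many complete records as the budget allows.

The costs will enter through
$$
n_0=\frac B{c_0},\qquad n_1=\frac B{c_0+c_1},\qquad n_2=\frac B{c_0+c_1+c_2}.
$$
A sequential design obtains at most $n_0$ baseline records, $n_1$ mediators and $n_2$ complete records. A propensity design obeys the same bounds in expectation. Every triple $n_0\ge n_1\ge n_2\ge2$ arises from some costs.

### 2.1. Practical Workflow

The optimal design has three rounds. The experimenter first enrolls units and splits them into independent pools. Next, mediators are measured in randomly placed covariate windows. Depending on the costs, this is done either for all units in a window or only for those with sufficiently close partners in the other pools. At that point the estimator is a known weighted sum of unobserved responses. In the last round, each response is bought with probability proportional to the absolute value of its weight, capped at one.

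## 3. Background on Minimax Estimation

Root-$n$ estimators need not exist in $\mathcal M$, so asymptotic variance cannot serve as the design criterion. We use worst-case error.

**Problem 3.** For each class $\mathcal D\in\{\mathrm{seq},\mathrm{prop},\mathrm{full}\}$ of Definition 2, determine
$$
R^{\mathcal D}=\inf_{\text{design in }\mathcal D}\ \inf_{\hat\xi}\ \sup_{P\in\mathcal M}\big(\mathrm E_P(\hat\xi-\xi)^2\big)^{1/2}.
$$

Throughout, $K$ and the constants in $\lesssim$ depend only on $(d_C,d_M,\alpha,\beta,H)$, and may change from line to line. We write $R\approx r$ if both $R/r$ and $r/R$ are at most $K\log^K(e/r)$. Define
$$
s_j=\beta+(j-1)\alpha,\qquad\text{so that}\qquad s_2=\alpha+\beta,\quad s_3=2\alpha+\beta .
$$

We use standard piecewise polynomial approximation. Write $x\sim_\ell x'$ if two points share a dyadic cube of side $2^{-\ell}$. For $\ell\ge1$, let $A_\ell$ be the $L^2$ projection onto functions that are polynomials of degree at most $\alpha$ on each such cube. Put $A_0=0$ and $D_\ell=A_{\ell+1}-A_\ell$. For $\gamma\in\{\alpha,\beta\}$, the kernels and approximation errors satisfy
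$$
|A_\ell(x,x')|+|D_\ell(x,x')|\lesssim2^{\ell d}\,1\{x\sim_\ell x'\},\qquad
\|g-A_\ell g\|_\infty+\|D_\ell g\|_\infty\lesssim2^{-\gamma\ell}\|g\|_\gamma . \tag{2}
$$
In $\mathcal M$, the norms $\|p_a\|_\alpha$, $\|f_a\|_\alpha$ and $\|z_a\|_\beta$ are uniformly bounded.

## 4. Optimized Causal Effect Estimation

Appendix A shows how the statements fit together, and Appendix B contains their proofs.

### 4.1. Minimax Rates

**Theorem 4.** In the model of Definition 1, for all costs and budgets of Definition 2, the following hold.

(a) $R^{\rm seq}\approx r^{\rm seq}$, where
$$
r^{\rm seq}=\max\Big\{n_2^{-1/2},\ \ n_0^{-\frac{2s_2}{2s_2+d}},\ \ n_1^{-\frac{2s_2}{2s_2+d_M}},\ \ r_2,\ \ r_3\Big\},
$$
$$
r_j=\min\Big\{n_1^{-\frac{s_j}{2s_j+(j-1)d_M}},\ \ (n_0^{j-1}n_1)^{-\frac{s_j}{2s_j+(j-1)d}}\Big\}.
$$
The upper bound is attained by one round of enrollment, one round of mediator measurements and one round of response measurements, in that order.

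(b) $R^{\rm prop}\approx r^{\rm prop}$, where
$$
r^{\rm prop}=\max\Big\{n_2^{-1/2},\ \ (n_0n_2)^{-\frac{s_2}{2s_2+d}},\ \ (n_1n_2)^{-\frac{s_2}{2s_2+d_M}}\Big\}.
$$

(c) $R^{\rm full}\approx\max\{n_2^{-1/2},\ n_2^{-2s_2/(2s_2+d)}\}$.

For the proofs it is convenient to fix an accuracy $\epsilon\in(0,1)$ and write $n_i=\epsilon^{-\nu_i}$. Either rate can be at most $\epsilon$ only if
$$
\nu_0\ge\nu_1\ge\nu_2\ge2. \tag{3}
$$
Given (3), the inequality $r^{\rm prop}\le\epsilon$ is equivalent to
$$
\nu_0+\nu_2\ge2+d/s_2,\qquad \nu_1+\nu_2\ge2+d_M/s_2. \tag{4}
$$
The inequality $r^{\rm seq}\le\epsilon$ is equivalent to
$$
2\nu_0\ge2+d/s_2,\qquad 2\nu_1\ge2+d_M/s_2, \tag{5}
$$
together with, for both $j=2$ and $j=3$,
$$
\nu_1\ge2+(j-1)\frac{d_M}{s_j}\qquad\text{or}\qquad\nu_1+(j-1)\nu_0\ge2+(j-1)\frac{d}{s_j}. \tag{6}
$$

### 4.2. The Estimator

We split $\xi$ into pieces that can be estimated without bias. A *block* is an integral
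$$
I=\int w\,(g_1-A_{\ell'}g_1)\prod_{i=2}^kD_{\ell_i}g_i, \tag{7}
$$
where

- $2\le k\le K$, and $w$ is a known function with $|w|\le K$;
- each $g_i$ is one of $p_a,f_a,z_a$, and exactly one factor, with index $i_r$, is a $z_a$;
- $\ell_1:=\ell_2\ge\dots\ge\ell_k\ge0$ and $\ell'\in\{\ell_2,\ell_2+1\}$.

Its *size* is $\delta=2^{-\beta\ell_{i_r}-\alpha\sum_{i\ne i_r}\ell_i}$. By (2), the integrand is $O(\delta)$ uniformly. Let $u_i=2^{-d_C\ell_i}$ and $v_i=2^{-d_M\ell_i}$ be the volumes of a covariate cube and a mediator cube at level $\ell_i$.

**Lemma 5.** Let $0<\epsilon<1/2$ and $L=\log(e/\epsilon)$. From a pilot sample of $\mathrm{Poisson}(\epsilon^{-2})$ complete records, one can construct a statistic $\hat\xi_0$ and at most $KL^K$ blocks such that
$$
\mathrm E\Big(\xi-\hat\xi_0-\sum I\Big)^2\lesssim\epsilon^2L^K .
$$
Each block has $k\ge3$ factors and size at least $\epsilon$. Only the weights $w$ of the blocks depend on the pilot, and they do not use its responses.

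To estimate a block, enroll $k$ independent pools, with $\mathrm{Poisson}(N_i)$ units in pool $i$. Each unit in pool $i$ receives a location $x$ and a mark $\zeta$:

| Factor $g_i$ | Location $x$ | Mark $\zeta$ |
|---|---|---|
| $p_a$ | $(X_C,U)$, with $U$ a simulated uniform vector | $1\{X_t=a\}$ |
| $f_a$ | $(X_C,X_M)$ | $1\{X_t=a\}$ |
| $z_a$ | $(X_C,X_M)$ | $1\{X_t=a\}X_r$ |

Let $\hat g_i$ be the signed measure with mass $\zeta/N_i$ at each location. Its mean has density $g_i$.

Independently, draw a dyadic covariate cube $W$ uniformly among those of a prescribed volume $\omega\in[u_2,1]$. We call $W$ the *window*. Let $W_i\supseteq W$ be the dyadic covariate cube of volume $\omega_i=\max(\omega,u_i)$. Define
$$
\mathcal K(x^{1},\dots,x^{k})=\frac1\omega\Big[(\mathrm{Id}-A_{\ell'})\Big(1_W\,w\prod_{i\ge2}D_{\ell_i}(\cdot,x^{i})\Big)\Big](x^{1}),\qquad
\hat I=\int\mathcal K\,d\hat g_1\cdots d\hat g_k .
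$$
The operator $A_{\ell'}$ acts within cubes of level $\ell_2$, so (2) gives
$$
|\mathcal K|\lesssim\frac{1\{x^1_C\in W\}}\omega\prod_{i\ge2}\frac{1\{x^i\sim_{\ell_i}x^1\}}{u_iv_i}. \tag{8}
$$
For a nonempty set $S\subseteq\{1,\dots,k\}$ with smallest element $i_0$, put
$$
\Gamma_S=N_{i_0}\omega_{i_0}\prod_{i\in S\setminus\{i_0\}}N_iu_iv_i .
$$
We call $(\omega,N_1,\dots,N_k)$ *adequate* if $\Gamma_S\ge\delta^{-2}$ for every such $S$.

The statistic $\hat I$ has the form $\sum_\iota a_\iota X_r^{(\iota)}$, where $\iota$ runs over pool $i_r$ and the weights $a_\iota$ involve no responses. *Response thinning* measures $X_r^{(\iota)}$ independently with probability $\min(1,|a_\iota|/\delta^2)$ and divides each retained summand by this probability.

**Lemma 6.** For adequate parameters, $\mathrm E\hat I=I$ and $\mathrm E\hat I^2\lesssim\delta^2$. Both properties persist under response thinning, which measures $O(\delta^{-2})$ responses in expectation.

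### 4.3. Optimized Designs

For a block of size $\delta$, put $m_i=\delta^{-\nu_i}$ for $i=0,1,2$.

By (8), only units of pool $i$ with $X_C\in W_i$ affect $\hat I$. The *window design* measures the mediator on all these units, and the response on those in pool $i_r$. Each decision uses only the unit's own record and pool.

**Lemma 7.** Under (3) and (4), every block has adequate parameters with all $N_i\le m_0$ for which the window design measures $O(m_1)$ mediators and $O(m_2)$ responses in expectation, conditionally on $W$.

Call a tuple with one unit from each pool a *covariate match* if $x^1_C\in W$ and $x^i_C\sim_{\ell_i}x^1_C$ for all $i$. By (8), a unit that belongs to no covariate match does not affect $\hat I$. The *matched design* measures the mediator only on units that belong to one.

**Lemma 8.** Assume (3), (5), condition (6) for $j=3$, and $\nu_1\ge2+d_M/s_2$. Every block with $k\ge3$ has adequate parameters with all $N_i\le m_0$ for which the matched design measures $O(m_1)$ mediators in expectation.

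### 4.4. Limits of All Designs

Fix a smooth function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi^3>0$, whose integral over $x_M$ vanishes for each $x_C$. Divide $[0,1]^d$ into cubes $Q$ of side $h$, with $1/h$ an integer. Let $\varphi_h$ equal a rescaled copy of $\varphi$ on each cube. Put
$$
u=h^{d_C},\qquad v=h^{d_M},\qquad\theta_1=\theta_3=\tau h^\alpha,\qquad\theta_2=\tau h^\beta,
$$
where $\tau\le1/2$ is a small positive constant.

Let $j\in\{2,3\}$. Assign signs $\sigma^Q_1,\dots,\sigma^Q_j$ to each cube, and set $\sigma_3^Q=0$ if $j=2$. Under the law $P_\sigma$, the pair $X_{C,t}$ is uniform. Given $X_{C,t}$, treated units have $X_r=0$, and controls have $X_r$ uniform on $\{-1,0,1\}$. Given $X_{C,t,r}$, the mediator density on the cube $Q$ is
$$
\begin{cases}
1+\theta_1\sigma^Q_1\varphi_h,&X_t=1,\\
1+\theta_2\sigma^Q_2X_r\varphi_h,&X_t=0,\ X_r\ne0,\\
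1+\theta_3\sigma^Q_3\varphi_h,&X_t=0,\ X_r=0.
\end{cases} \tag{9}
$$
The prior $\Pi_\pm$ makes the cubes independent and draws the signs of each cube uniformly subject to $\sigma^Q_1\cdots\sigma^Q_j=\pm1$. Let $\mathbb P_\pm$ be the resulting laws of everything the design observes.

A sequential design is given $X_{C,t,r}$ for the first $\lfloor n_0\rfloor$ units free of charge, which can only help it. A mediator measurement has *type* 1, 2 or 3 according to the line of (9) that applies. For propensity designs we use only $j=2$ and disclose nothing. There, type 1 is a mediator measurement on a treated unit, and type 2 is a response measurement on a control.

In both cases, let $k_i^Q$ count the measurements of type $i$ on units with $X_{C,M}\in Q$. The number of *collisions* is $\mathcal N=\sum_Q\prod_{i\le j}k_i^Q$.

**Lemma 9.** With $L=\log(e/h)$,
$$
1-\int\sqrt{d\mathbb P_+\,d\mathbb P_-}\ \le\ \frac1{100}+KL^jh^{2s_j}\max_\sigma\mathrm E_\sigma\mathcal N .
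$$

**Lemma 10.** For every $\sigma$, a sequential design satisfies
$$
\mathrm E_\sigma\mathcal N\lesssim\min\big\{n_0^j(uv)^{j-1},\ \ n_1^jv^{j-1},\ \ n_1v^{j-1}(n_0u+L)^{j-1}\big\}.
$$
For $j=2$, a propensity design satisfies $\mathrm E_\sigma\mathcal N\le n_2v\min(n_1,n_0u)$.

The third bound explains the minimum in $r_j$. When most covariate cubes are empty, a sequential design can still spend its assays on the few that hold $j$ units. Its collision count per assay therefore stops decreasing with $n_0u$.

**Corollary 11.** Let $d>2s_2$. Let $n_1=n_0^{\gamma_1}$ and $n_2=n_0^{\gamma_2}$ with fixed $0<\gamma_2\le\gamma_1\le1$, and let $n_0\to\infty$. Say that a class of designs *retains the full-data rate* if its risk is $\approx n_0^{-2s_2/(2s_2+d)}$.

(a) Propensity designs retain it if and only if $\gamma_2=1$.

(b) For $\gamma_1=1$, sequential designs retain it if and only if $\gamma_2\ge4s_2/(2s_2+d)$.

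(c) Sequential designs retain it for some pair with $\gamma_1<1$ if and only if $d_C>d_M+2s_2$.

### 4.5. Optimized Back-Door Estimation

Suppose now that $x\in[0,1]^d$ is a vector of confounders, observed together with the treatment at cost $c_0$. The response costs $c_2$, and we set $c_1=0$. The functions $f_a$ and $\mu_a$ satisfy the bounds of Definition 1, and the target is $\xi_{\rm back}=\int(f_0+f_1)(\mu_1-\mu_0)$.

**Corollary 12.** The minimax risks for $\xi_{\rm back}$ are $\approx\max\{n_2^{-1/2},\ T^{-s_2/(2s_2+d)}\}$, where $T=n_0^2$ for sequential designs, $T=n_0n_2$ for propensity designs, and $T=n_2^2$ for full sampling.

Up to logarithms, the budget needed for accuracy $\epsilon$ is therefore
$$
(c_0+c_2)\,\epsilon^{-2}+c\,\epsilon^{-1-d/(2s_2)} .
$$
The price $c$ is $c_0+c_2$ under full sampling, $\sqrt{c_0(c_0+c_2)}$ under the best propensity design, and $c_0$ under the best sequential design.

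## 5. Examples

Both examples use Lipschitz functions, so $\alpha=\beta=1$.

**Three different rates.** Let $d_C=7$ and $d_M=1$, with costs such that $(n_0,n_1,n_2)=(n,n^{5/6},n^{2/3})$. Full sampling has rate $n^{-2/9}$, and the best propensity design has rate $n^{-5/18}$. The best sequential design has rate $n^{-1/3}$, which is also the rate for $n$ complete records.

**Trading enrollment for assays.** The dimensions $d_C=42$ and $d_M=6$ display all mediator regimes. Accuracy $\epsilon$ requires $\nu_0\ge13$, and a sequential design can always take $\nu_2=2$. The smallest feasible mediator exponents are as follows.

| Enrollment exponent $\nu_0$ | Sequential $\nu_1$ | Propensity $\nu_1$ | Binding term in $r^{\rm seq}$ |
|---|---|---|---|
| 13 to 14 | $6$ | $26-\nu_0$ | $r_3$, first entry |
| 14 to 14.5 | $34-2\nu_0$ | $26-\nu_0$ | $r_3$, second entry |
| 14.5 to 21 | $5$ | $26-\nu_0$ | $r_2$, first entry |
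| 21 to 23.5 | $26-\nu_0$ | $26-\nu_0$ | $r_2$, second entry |
| above 23.5 | $5/2$ | $5/2$ | $n_1^{-2s_2/(2s_2+d_M)}$ |

The sequential trade-off is not convex. Additional enrollment is useless over whole intervals and then helps again. Triples can determine the rate, although they never do under full sampling in this model.

## 6. Conclusion

In the model of Definition 1, designs that depart from the causal order or use more than three rounds gain at most logarithmic factors. Letting the decision for one unit depend on the records of the others can gain polynomial factors. This dependence removes the response cost from every nonparametric term of the risk.

Three questions remain open. The case $\beta>\alpha$ needs another decomposition, because $z_a=f_a\mu_a$ is then less smooth than $\mu_a$. Our construction uses the smoothness indices, and we do not treat adaptation to them. Finally, the logarithmic factors have not been optimized, so the results do not give constant-factor comparisons at fixed cost ratios.

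## Appendix A. Structure of the Results

- Lemma 5 reduces the estimation of $\xi$ to polylogarithmically many blocks.
- Lemma 6 gives a sufficient condition for estimating a block with error comparable to its size.
- Lemmas 7 and 8 meet this condition within the permitted numbers of measurements. Averaging independent replicates then gives the upper bounds of Theorem 4.
- Lemma 9 bounds the information collected by a design in terms of its collisions, and Lemma 10 counts them. This gives the lower bounds.

## Appendix B. Proofs

### B.1. Proof of Lemma 5: Decomposition into Blocks

Multiplying out (1) gives
$$
\xi=\int(z_1-z_0)+\int\frac{p_0f_1z_0}{p_1f_0}-\int\frac{p_1f_0z_1}{p_0f_1}. \tag{10}
$$
Let $\hat\xi_0=\epsilon^2\sum(2X_t-1)X_r$, summed over the pilot. It is unbiased for the first integral and has variance at most $\epsilon^2$.

Let $\hat f_a$ be the pilot histogram on cubes of side of order $\epsilon^{1/d}$, truncated to $[1/H,H]$. Let $\hat p_a$ be its integral over $x_M$. Each cube has an expected count of order $1/\epsilon$. By the Poisson tail bound and a union bound, all four estimates have uniform error $O(\epsilon^\gamma)$ with probability $1-O(\epsilon^2)$, where $\gamma=\min(1/3,\alpha/d,1/d)$.

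Put $J=\lceil1/\gamma\rceil$, and apply to each denominator $g$ in (10), with its estimate $\hat g$, the identity
$$
\frac1g=\sum_{i=0}^{J-1}\frac{(\hat g-g)^i}{\hat g^{\,i+1}}+\frac{(\hat g-g)^J}{\hat g^{\,J}g}.
$$
The remainder is always $O(1)$, and it is $O(\epsilon)$ with probability $1-O(\epsilon^2)$. Dropping the remainders therefore costs $O(\epsilon^2)$ in mean square. Expanding the powers leaves a bounded number of integrals $\int wg_1\cdots g_k$. Each has $3\le k\le2J+1$, a bounded known weight $w$, and exactly one factor $z_a$.

In each integral, substitute $g_i=\sum_{\ell\ge0}D_\ell g_i$. These series converge absolutely and uniformly by (2). Group the terms by the first index $i_*$ at which the largest level occurs. For fixed levels of the other factors, the level of factor $i_*$ runs over all integers from
$$
\ell'=\max\Big\{\max_{i<i_*}(\ell_i+1),\ \max_{i>i_*}\ell_i\Big\}
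$$
upward. Its sum is $g_{i_*}-A_{\ell'}g_{i_*}$. After relabeling, each group is a block (7).

The number of blocks with size at least $2^{-t}$ is $O((t+1)^k)$. Each block is at most a constant times its size. The blocks of size below $\epsilon$ thus sum to $O(\epsilon L^k)$, and we discard them. There remain $O(L^k)$ blocks. ∎

### B.2. Proof of Lemma 6: Variance of a Block Estimator

The pools are independent and $A_{\ell'}$ is self-adjoint. Hence $\mathrm E[\hat I\mid W]$ is the average of the integrand of (7) over $W\times[0,1]^{d_M}$. This average is $O(\delta)$, and its mean over $W$ is $I$.

Condition on $W$, and let $\eta_i$ be the centered version of $\hat g_i$. Then
$$
\hat I-\mathrm E[\hat I\mid W]=\sum_{S\ne\emptyset}\int\mathcal K_S\prod_{i\in S}d\eta_i ,
$$
where $\mathcal K_S$ arises from $\mathcal K$ by integrating each variable $x^i$, $i\notin S$, against $g_i$. The variance formula for Poisson sums gives $\mathrm E(\int\psi\,d\eta_i)^2\le HN_i^{-1}\int\psi^2$ for bounded $\psi$. Applied to one pool at a time, it bounds the second moment of summand $S$ by a constant times $\|\mathcal K_S\|_2^2/\prod_{i\in S}N_i$.

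With $i_0=\min S$, we claim that
$$
|\mathcal K_S|\lesssim\frac{1\{x_C^{i_0}\in W_{i_0}\}}{\omega_{i_0}}\prod_{i\in S\setminus\{i_0\}}\frac{1\{x^i\sim_{\ell_i}x^{i_0}\}}{u_iv_i}. \tag{11}
$$
If $i_0=1$, this follows as (8) does, since the functions $D_{\ell_i}g_i$ are bounded. If $i_0\ge2$, then
$$
|\mathcal K_S|\lesssim\frac1\omega\int1_W(x_C)\prod_{i\in S}\frac{1\{x\sim_{\ell_i}x^i\}}{u_iv_i}\,dx .
$$
The cubes are nested, so the integral vanishes unless all indicators in (11) equal one. The region of integration has volume at most $\min(\omega,u_{i_0})v_{i_0}$. Since $\min(\omega,u_{i_0})/(\omega u_{i_0})=1/\omega_{i_0}$, the claim follows.

Squaring and integrating (11) shows that summand $S$ has second moment $O(1/\Gamma_S)=O(\delta^2)$. This proves the first assertion.

Response thinning is conditionally unbiased given the complete data. Its conditional variance is at most $\delta^2\sum_\iota|a_\iota|$, and its conditional expected number of responses is at most $\delta^{-2}\sum_\iota|a_\iota|$. The location densities are bounded, so (8) yields $\mathrm E\sum_\iota|a_\iota|\lesssim\|\mathcal K\|_1\lesssim1$. ∎

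### B.3. Proofs of Lemmas 7 and 8: The Two Designs

Write $2^{-\ell_i}=\delta^{y_i}$. Set $y_i=0$ for $i>k$, and set all $y_i=0$ if $\delta=1$. Then $y_1=y_2\ge y_3\ge\dots$. The definition of $\delta$ and $\beta\le\alpha$ give
$$
\beta y_1+\alpha\sum_{i\ge2}y_i\le1 .
$$
Since $y_1$ is at least the average of $y_2,\dots,y_j$, it follows that $y_2+\dots+y_j\le(j-1)/s_j$. Also $s_j\ge js_2/2$ for $j\ge2$. Therefore
$$
y_2\le\frac1{s_2},\qquad y_2+y_3\le\frac2{s_3}\le\frac4{3s_2},\qquad y_2+y_3+y_4\le\frac3{2s_2},\qquad y_4\le\frac1{2s_2}. \tag{12}
$$
Below we choose real numbers $\omega\in[u_2,1]$. Rounding $\omega$ up to a dyadic volume, with the $N_i$ fixed, preserves adequacy and multiplies our bounds on the counts by at most $2^{d_C}$.

**Proof of Lemma 7.** Choose
$$
\omega=\max\Big\{u_2,\ \frac{m_2}{m_0},\ \min\Big(u_{i_r},\frac{m_1}{m_0}\Big)\Big\},\qquad
N_{i_r}=\frac{m_2}{\omega_{i_r}},\qquad N_i=\min\Big(m_0,\frac{m_1}{\omega_i}\Big)\quad(i\ne i_r).
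$$
All $N_i$ are at most $m_0$. Pool $i$ has $O(N_i\omega_i)$ units in $W_i$ on average, which gives the stated counts.

Put $\kappa_i=\min(m_0u_i,m_1)$. For $i\ne i_r$, the inequalities $\omega_i\le\max(u_i,m_1/m_0)$ and $m_0\omega\ge\max(m_2,\kappa_{i_r})$ give
$$
N_iu_i\ge\kappa_i,\qquad N_i\omega_i\ge\max(m_2,\kappa_{i_r}).
$$
For the response pool, $\omega_{i_r}=\max(u_{i_r},m_2/m_0)$, so
$$
N_{i_r}u_{i_r}=\min(m_2,\kappa_{i_r}),\qquad N_{i_r}\omega_{i_r}=m_2 .
$$
If $i_r\in S\setminus\{i_0\}$, the maximum and the minimum multiply to $m_2\kappa_{i_r}$. In every case we obtain
$$
\Gamma_S\ge m_2\prod_{i\in S\setminus\{i_0\}}\kappa_iv_i .
$$

Now $\kappa_iv_i=\delta^{\phi(y_i)}$, where $\phi(y)=\max(dy-\nu_0,\ d_My-\nu_1)$ is convex and increasing. By (4), $\phi(1/s_2)\le\nu_2-2$. By (3) and (4), $\phi(1/(2s_2))\le0$. Thus
$$
\phi(y)\le(\nu_2-2)(2s_2y-1)_+\qquad\text{for }0\le y\le1/s_2 .
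$$
By (12), only $i=2,3$ can contribute to $\sum_{i\ge2}(2s_2y_i-1)_+$. This sum is at most $1$ if one of them contributes and at most $2/3$ if both do. Hence $\Gamma_S\ge m_2\delta^{\nu_2-2}=\delta^{-2}$. ∎

**Proof of Lemma 8.** Put
$$
N_i'=\min\Big(m_0,\frac1{u_iv_i}\Big),\qquad\rho_i=N'_iu_iv_i,\qquad\omega^*=\frac{\delta^{-2}}{m_0\rho_2\rho_3}.
$$
We have $\rho_1=\rho_2\le\rho_3\le\dots\le1$. By (5) and (12), $\rho_i=1$ for $i\ge4$. The number $m_0\rho_2\rho_3$ equals one of $m_0$, $m_0^2u_2v_2$ and $m_0^3u_2v_2u_3v_3$. Each of these is at least $\delta^{-2}$ by (3), (5) and (12), so $\omega^*\le1$. Choose
$$
\omega=\max(u_2,\omega^*),\qquad N_i=\max(N_i',\ \delta^{-2}/\omega_i).
$$
Since $\omega_i\ge\omega^*\ge\delta^{-2}/m_0$, all $N_i$ are at most $m_0$.

*Adequacy.* If $\rho_{i_0}=1$, then $\Gamma_S\ge N_{i_0}\omega_{i_0}\ge\delta^{-2}$. Otherwise $N_{i_0}=m_0$, and $\Gamma_S\ge m_0\omega^*\rho_2\rho_3=\delta^{-2}$.

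*Mediator count.* Let $e_i$ be the expected number of units of pool $i$ that belong to a covariate match. Each such unit lies in $W_i$. It also belongs to a partial match among the pools in any set $S\supseteq\{1,i\}$. Counting these gives
$$
e_i\lesssim N_i\omega_i,\qquad e_i\lesssim N_1\omega\prod_{i'\in S\setminus\{1\}}N_{i'}u_{i'}. \tag{13}
$$
The first bound settles three cases.

- If $N_i>N_i'$, then $N_i\omega_i=\delta^{-2}\le m_1$.
- If $N_i=N_i'$ and $\omega_i=u_i$, then $N_i\omega_i\le1/v_i\le\delta^{-d_M/s_2}\le m_1$.
- If $\omega_i=\omega^*$ and $\rho_2=1$, then $N_i\omega_i\le m_0\omega^*=\delta^{-2}\le m_1$.

It remains to treat $N_i=N_i'$, $\omega_i=\omega=\omega^*$ and $\rho_2<1$. Here $N_1=N_2=m_0$. Define
$$
E_2=m_0^2\omega^*u_2=\frac{\delta^{-2}}{v_2\rho_3},\qquad
E_3=E_2N_3'u_3=\frac{\delta^{-2}}{v_2v_3},\qquad
E_3'=N_3'\omega^*=\frac{\delta^{-2}}{m_0^2u_2v_2u_3v_3}.
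$$
By (12), $E_3\le\delta^{-2-2d_M/s_3}$ and $E_3'\le\delta^{2\nu_0-2-2d/s_3}$. Condition (6) for $j=3$ therefore gives $\min(E_3,E_3')\le m_1$.

Suppose $\rho_3=1$. For $i\le2$, take $S=\{1,2\}$ in (13) to get $e_i\lesssim E_2\le\delta^{-2-d_M/s_2}\le m_1$. For $i\ge3$, we have $N_i\le N_3'$ and $N_iu_i=1/v_i\le N_3'u_3$. With $S=\{1,2,i\}$, the two bounds in (13) give $e_i\lesssim\min(E_3,E_3')$.

Suppose $\rho_3<1$, so that $N_3=N_3'=m_0$. For $i\le3$, the choice $S=\{1,2,3\}$ again gives $e_i\lesssim\min(E_3,E_3')$. For $i\ge4$, (5) and (12) give
$$
e_i\lesssim N_i\omega^*=\delta^{3\nu_0-2-d(y_2+y_3+y_i)}\le1 .
$$
Thus $e_i\lesssim m_1$ in all cases. ∎

### B.4. Proofs of Lemmas 9 and 10: Information and Collisions

Within each cube, $\varphi_h$ integrates to zero over $x_M$. Under every $P_\sigma$, the mediator cube of a unit is therefore uniform and independent of $X_{C,t,r}$.

**Proof of Lemma 9.** Take likelihoods relative to the law with all $\theta_i=0$. The decisions of the design cancel from the ratio. A measurement of type $i\le j$ in cube $Q$ contributes the factor $1+\theta_i\sigma_i^QZ$, where $Z=\varphi_h(X_{C,M})$ for $i=1,3$ and $Z=X_r\varphi_h(X_{C,M})$ for $i=2$. All other observations contribute $1$. For propensity designs, this uses that the mediator of a control is uniform given $X_{C,t}$ when $j=2$.

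Let $\mathbb P_u$ be the law of the observations when all signs are independent and uniform. The likelihood factorizes over the signs, so under this prior they are independent a posteriori. Their posterior means are
$$
b_i^Q=\tanh\Big(\sum\operatorname{artanh}(\theta_iZ)\Big),
$$
where the sum runs over the measurements of type $i$ in $Q$. Put $b_Q=\prod_{i\le j}b_i^Q$.

The density of $\Pi_\pm$ relative to the uniform prior is $\prod_Q(1\pm\sigma_1^Q\cdots\sigma_j^Q)$. Taking its posterior mean gives $d\mathbb P_\pm/d\mathbb P_u=\prod_Q(1\pm b_Q)$. Consequently,
$$
1-\int\sqrt{d\mathbb P_+d\mathbb P_-}=1-\mathrm E_u\prod_Q(1-b_Q^2)^{1/2}\le\mathrm E_u\min\Big(1,\sum_Qb_Q^2\Big). \tag{14}
$$

Fix $\sigma$, $Q$ and $i$. Condition on the past and on the event that the next measurement has type $i$ and falls in $Q$. Then $Z\in[-1,1]$ has mean zero under the reference law, and mean at most $\theta_i$ in absolute value under $P_\sigma$. Let $S_t$ be the sum of these values of $Z$ up to step $t$, and let $k_t$ be their number. By Hoeffding's lemma,
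$$
\exp\big(\pm\lambda S_t-\lambda\theta_ik_t-\lambda^2k_t/2\big)
$$
is a supermartingale for each $\lambda>0$. For an integer $k\ge1$ and $b>0$, the maximal inequality with $\lambda=\sqrt{2b/k}$ gives
$$
P_\sigma\big(k_t=k\text{ and }|S_t|>\theta_ik+\sqrt{2bk}\text{ for some }t\big)\le2e^{-b}.
$$

Take a union bound over all $Q$, $i$ and $k\le\theta_i^{-2}$. The number of these triples is polynomial in $1/h$, so $b=KL$ makes the total probability at most $1/100$. We have $|\operatorname{artanh}y-y|\le y^2$ for $|y|\le1/2$. Outside the exceptional event, it follows that
$$
|b_i^Q|\le2\theta_i^2k_i^Q+\theta_i\sqrt{2bk_i^Q}\lesssim\theta_i\sqrt{Lk_i^Q}
$$
whenever $k_i^Q\le\theta_i^{-2}$. For larger $k_i^Q$, the final bound holds because $|b_i^Q|\le1$. Hence $\sum_Qb_Q^2\lesssim L^jh^{2s_j}\mathcal N$ outside the exceptional event. Average over $\sigma$ and insert this in (14). ∎

**Proof of Lemma 10.** Consider a sequential design. Let $\mathcal N_i$ count the sets of $i$ units that have measured mediators and share a cube $Q$. Then $\mathcal N\le\mathcal N_j$ and $\mathcal N_1\le n_1$. Measuring every unit can only increase $\mathcal N_j$, so $\mathrm E_\sigma\mathcal N_j\le n_0^j(uv)^{j-1}$.

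Condition on the disclosed variables. Let $G$ be the largest number of units in one covariate cube, and put $G'=\min(G,n_1)$. When a mediator is measured, each existing $(i-1)$-set in the same covariate cube is extended with conditional probability $v$. Each such set has at most $G'$ opportunities to be extended. The conditional mean of $\mathcal N_i$ is therefore at most $vG'$ times that of $\mathcal N_{i-1}$. This gives
$$
\mathrm E_\sigma\mathcal N_j\le n_1v^{j-1}\,\mathrm E\big[(G')^{j-1}\big].
$$
The variable $G$ is a maximum of $1/u$ binomial variables, each with mean at most $n_0u$. Bernstein's inequality and a union bound give $\mathrm EG^2\lesssim(n_0u+L)^2$. The other two bounds follow.

For a propensity design, condition on its sample size and on $(\pi_1,\pi_2)$. Measurements of types 1 and 2 come from distinct, independent units, so
$$
\mathrm E_\sigma\mathcal N\le\sum_Q\mathrm E_\sigma k_1^Q\ \mathrm E_\sigma k_2^Q .
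$$
The mediator cube is independent of the decision to measure the mediator. Hence $\mathrm E_\sigma k_1^Q\le v\min(n_1,n_0u)$. Finally, $\sum_Q\mathrm E_\sigma k_2^Q\le n_2$. ∎

### B.5. Proof of Theorem 4: Minimax Rates

Let $r$ denote $r^{\rm seq}$ or $r^{\rm prop}$, as appropriate. Note that $r<1$.

**Upper bounds.** Define $\nu_i$ by $n_i=r^{-\nu_i}$. Then (3) holds, together with (4) in case (b), or with (5) and (6) in case (a). Put $L=\log(e/r)$ and $\epsilon=\Lambda r$, where $\Lambda=K_1L^{K_1}$ and $K_1$ is a sufficiently large constant. If $\epsilon\ge1/2$, the estimator $0$ suffices. Otherwise apply Lemma 5, and choose a design for each block as follows.

- In case (b), use Lemma 7.
- In case (a), if $\nu_0+\nu_1\ge2+d/s_2$, then $(\nu_0,\nu_1,\nu_1)$ satisfies (3) and (4). Use Lemma 7 with these exponents, and thin the responses.
- In the rest of case (a), condition (6) for $j=2$ gives $\nu_1\ge2+d_M/s_2$. Use Lemma 8, and thin the responses.

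Given the pilot, this yields an unbiased estimator of each block with variance $O(\delta^2)$. It uses $O(\delta^{-\nu_0})$ enrollments, $O(\delta^{-\nu_1})$ mediators and $O(\delta^{-\nu_2})$ responses in expectation. None of the constants depends on the $\nu_i$.

Average $\lceil\delta^2/\epsilon^2\rceil$ independent replicates, each with fresh pools and a fresh window. The variance becomes $O(\epsilon^2)$. Because $\delta\ge\epsilon$ and $\nu_i\ge2$, the three counts become
$$
O(\epsilon^{-2}\delta^{2-\nu_i})=O(\epsilon^{-\nu_i})=O(n_i/\Lambda^2).
$$
Add the block estimates and $\hat\xi_0$, and truncate to $[-2,2]$. The result has mean squared error $O(\epsilon^2L^K)$. Since $c_in_i\le B$, its expected cost, including the pilot, is $O(L^KB/\Lambda^2)$.

In case (a), the budget must hold surely. Run $\lceil16L\rceil$ independent copies, each with an equal share of $B$. A copy stops and returns $0$ if its next round would exceed its share. For large $K_1$, Markov's inequality shows that each copy finishes and has error $O(\epsilon L^K)$ with probability at least $3/4$. By Hoeffding's inequality, the median has such an error except with probability at most $e^{-2L}\le r^2$. This proves the risk bound. All copies can share the same three rounds, because mediator decisions use only baseline records, and response decisions use no responses.

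In case (b), we must express the procedure as a propensity design. Draw all windows in advance. Let $\bar N\ge\epsilon^{-2}$ be the sum of the intensities of all pools, including the pilot. Enroll $\lceil2\bar N\rceil$ units and assign each independently to a pool, with probabilities proportional to the intensities. Each unit is measured according to the rule of its pool. These rules do not depend on the pilot.

Averaged over the pool label, this is a propensity design whose functions $\pi_1,\pi_2$ depend on $X_C$ only. The labels have a known conditional law given $X_C$ and the measurement pattern, so the estimator can simulate them. Use only the first $\mathrm{Poisson}(\bar N)$ units. This reproduces the independent Poisson pools, except when the Poisson count exceeds the enrollment. That event has probability $O(\epsilon^2)$, and on it we return $0$. For every choice of windows the expected cost is $O(L^KB/\Lambda^2)$, which is at most $B$ for large $K_1$.

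**Lower bounds: separation.** Under $P_\sigma$ we have $p_0=p_1=1/2$ and $\mu_1=0$. On each cube,
$$
2f_1=1+\theta_1\sigma_1\varphi_h,\qquad2f_0=1+\tfrac13\theta_3\sigma_3\varphi_h,\qquad
\mu_0=\frac{\tfrac23\theta_2\sigma_2\varphi_h}{1+\tfrac13\theta_3\sigma_3\varphi_h}.
$$
The perturbations are smooth bumps of width $h$, with heights $O(\tau h^\alpha)$ in $f_a$ and $O(\tau h^\beta)$ in $\mu_0$. Thus $P_\sigma\in\mathcal M$ for small $\tau$. Formula (1) becomes
$$
\xi=\frac{\theta_1\theta_2}3\,h^d\sum_Q\int\frac{\varphi^2\,\sigma_2^Q(\sigma_1^Q-\sigma_3^Q/3)}{1+\theta_3\sigma_3^Q\varphi/3}. \tag{15}
$$
For $j=2$, this equals $\pm\frac13\theta_1\theta_2\int\varphi^2$ under $\Pi_\pm$.

For $j=3$, multiply numerator and denominator by $1-\theta_3\sigma_3^Q\varphi/3$. Every product of one or two distinct signs has prior mean zero, so the mean of (15) under $\Pi_\pm$ is
$$
\mp\frac{\theta_1\theta_2\theta_3}9\int\frac{\varphi^3}{1-\theta_3^2\varphi^2/9}.
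$$
Its standard deviation is $O(\theta_1\theta_2h^{d/2})$, which is $o(h^{s_3})$ if $d>2\alpha$. If $d\le2\alpha$, then $r_3\le n_2^{-3/4}$ and the case $j=3$ is not needed.

Thus, for $h$ below a constant, the two priors place $\xi$ on opposite sides of zero, at distance at least a constant times $h^{s_j}$, each with probability at least $0.9$. Suppose that the right side in Lemma 9 is at most $1/50$. Then the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/5$. Testing by the sign of an estimator has average error probability at least $0.4$. The estimator therefore has error $\gtrsim h^{s_j}$ with probability at least $0.3$, and the minimax risk is $\gtrsim h^{s_j}$.

**Lower bounds: choice of scale.** Up to powers of $\log(e/h)$, Lemma 10 bounds $h^{2s_j}\mathrm E_\sigma\mathcal N$ by each applicable entry of the following table.

| Class | $j$ | Bound | Associated term of $r$ |
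|---|---|---|---|
| seq | 2 | $n_0^2h^{2s_2+d}$ | $n_0^{-2s_2/(2s_2+d)}$ |
| seq | 2 | $n_1^2h^{2s_2+d_M}$ | $n_1^{-2s_2/(2s_2+d_M)}$ |
| seq | 2, 3 | $n_1h^{2s_j+(j-1)d_M}+n_0^{j-1}n_1h^{2s_j+(j-1)d}$ | $r_j$ |
| prop | 2 | $n_0n_2h^{2s_2+d}$ | $(n_0n_2)^{-s_2/(2s_2+d)}$ |
| prop | 2 | $n_1n_2h^{2s_2+d_M}$ | $(n_1n_2)^{-s_2/(2s_2+d_M)}$ |

If $r$ equals the term in one of these rows, the bound in that row is at most $2$ at $h=r^{1/s_j}$. The bound is a sum of positive powers of $h$. Divide this value of $h$ by $K\log^K(e/r)$, with $K$ large, and round down to the reciprocal of an integer. The right side in Lemma 9 is then at most $1/50$, which proves the lower bound.

It remains to treat $r=n_2^{-1/2}$. Use (9) with $j=2$, $h=1$, $\sigma_1=1$ and $\theta_1=\tau$, and now set $\theta_2=\tau'n_2^{-1/2}$ for a small constant $\tau'$. By (15), the two values of $\sigma_2$ separate $\xi$ by a constant times $n_2^{-1/2}$. Whatever the measurement order, only a measurement that completes the record of a control has a conditional law depending on $\sigma_2$. Each such measurement contributes $O(\theta_2^2)$ to the Kullback–Leibler divergence. By the chain rule, the total is $O(n_2\theta_2^2)$. Le Cam's two-point bound gives risk $\gtrsim n_2^{-1/2}$ for both classes. This proves (a) and (b).

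**Part (c).** Full sampling is equivalent to the sequential problem with costs $(c_0+c_1+c_2,0,0)$, in which $n_0=n_1=n_2$. When the three exponents agree, the first inequality in (5) implies the second. It also implies (6) for $j=2,3$, because $2/s_3\le4/(3s_2)$. Part (a) thus reduces to (c). ∎

### B.6. Proofs of Corollaries 11 and 12

**Corollary 11.** Take $\epsilon=n_0^{-2s_2/(2s_2+d)}$. Then $\nu_0=1+d/(2s_2)>2$, and $\nu_i=\gamma_i\nu_0$ for $i=1,2$. These exponents are fixed, so any failure of the conditions in Section 4.1 costs a power of $n_0$.

The first inequality in (4) reads $\nu_2\ge\nu_0$, which gives (a). If $\nu_1=\nu_0$, then (5) and (6) hold, and only $\nu_2\ge2$ remains. This gives (b).

If $\nu_1<\nu_0$, the second alternative in (6) fails for $j=2$. We therefore need $2+d_M/s_2\le\nu_1<\nu_0$, which is possible exactly when $d_C>d_M+2s_2$. In that case, take $\nu_1=\nu_2$ close to $\nu_0$. Then (3) and (5) hold. So does (6) for $j=3$, since $3\nu_0>2+2d/s_3$. This gives (c). ∎

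**Corollary 12.** Apply the preceding arguments with $d_C=0$, $d_M=d$ and $c_1=0$, letting the confounders take the place of $X_M$. We have
$$
\xi_{\rm back}=\int(z_1-z_0)+\int\frac{f_0z_1}{f_1}-\int\frac{f_1z_0}{f_0}.
$$
The proof of Lemma 5 applies to this expression and gives blocks with $k\ge2$. Since $\nu_0=\nu_1$, the upper bounds use only Lemmas 6 and 7, which allow $k=2$.

The lower bounds require only $j=2$. In those families, including the two-point family, $\mu_1=0$ and $\int f_0\mu_0=0$, so $\xi_{\rm back}=-\xi$. The rates of Theorem 4 with $n_1=n_0$ and $d_M=d$ are the stated ones. ∎
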